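# A short proof of global convergence for a non-monotone trust-region filter algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Gould and Toint (2003) for their non-monotone SQP-filter algorithm. Under their assumptions on smoothness, boundedness and the steps, an infinite run has a first-order critical limit point. Criticality means the asymptotic KKT conditions, which give the KKT conditions under the Mangasarian–Fromovitz constraint qualification. We make explicit two conventions on which the original proof relies, one for the filter test and one for the radius update. Examples show that the theorem fails without either convention, and that Lagrange multipliers need not exist without a constraint qualification.

## 1 Introduction

We are concerned with the smooth, possibly nonconvex, problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0, \tag{1.1}
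$$

where $x\in\mathbb R^n$ and the index sets $\mathcal E$ and $\mathcal I$ are finite. The Jacobians of $c_{\mathcal E}$, $c_{\mathcal I}$ and $c=(c_{\mathcal E},c_{\mathcal I})$ are denoted by $A_{\mathcal E}$, $A_{\mathcal I}$ and $A$.

Filter methods for (1.1) are due to Fletcher and Leyffer (2002). Fletcher, Leyffer and Toint (2002b) prove convergence of a sequential quadratic programming (SQP) version that solves its subproblems globally and resets the trust-region radius at each new iterate. Kiessling, Leyffer and Vanaret (2024) adapt that analysis to funnel methods. Approximate composite steps are treated by Fletcher, Gould, Leyffer, Toint and Wächter (2002a), and general steps satisfying efficiency conditions by Gonzaga, Karas and Vanti (2003) and Ribeiro, Karas and Gonzaga (2008).

Gould and Toint (2003) allow dominated iterates, judging a trial point by the area that it contributes to the filter. Su, Liu and Lu (2013) use an area criterion for equality constrained problems, while Shen, Leyffer and Fletcher (2012) obtain non-monotonicity with two filters. The only proof that we know of Gould and Toint's main result, their Theorem 3.15, is the original one. It takes fourteen lemmas, five of which are proved by reference to Fletcher et al. (2002a).

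Our purpose is to derive that theorem from three short lemmas. Suppose that the iterates avoid criticality, and consider an iteration that sets a new record for the least constraint violation $\theta$ in the filter. For small $\theta$ this must be a restoration iteration, so its radius is $O(\theta^{1/(1+\mu)})$ for a fixed $\mu<1$. The preceding iteration, however, leaves a radius of order at least $\theta^{1/2}$. These bounds conflict as $\theta\to0$. Hence the filter eventually stops changing, and the usual argument for unconstrained trust-region methods applies.

Several ingredients are borrowed. The use of the least violation in the filter, of its records, and of its square root as a safe radius goes back to Fletcher et al. (2002b). The Taylor estimates and the look back at the preceding iteration come from Fletcher et al. (2002a), and the area bound is Gould and Toint's idea. Our contribution is to combine them so that compatibility need only be proved at records. This removes the comparison of objective decrease with constraint violation, the general compatibility lemma, the nested subsequences and the separate proof of asymptotic feasibility (Lemmas 3.9–3.12 of the original).

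The theorem is false if the printed algorithm is read literally. Section 2.4 states the two conventions under which we prove it, and identifies the steps of the original proof that need them. The counterexamples are in the appendix and are not used in the proof.

## 2 The Non-monotone Filter Algorithm

### 2.1 The composite step

Norms are Euclidean. The constraint violation is

$$
\theta(x)=\max\Big[0,\ \max_{i\in\mathcal E}|c_i(x)|,\ \max_{i\in\mathcal I}\,(-c_i(x))\Big]. \tag{2.1}
$$

At the iterate $x_k$ we write $f_k=f(x_k)$, $\theta_k=\theta(x_k)$ and $g_k=\nabla f(x_k)$. We are given a radius $\Delta_k>0$ and a model

$$
m_k(x_k+s)=f_k+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle
$$

with $H_k$ symmetric. A *normal step* $n_k$ is a solution $s$ of

$$
c_{\mathcal E}(x_k)+A_{\mathcal E}(x_k)s=0,\qquad c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)s\ge0. \tag{2.2}
$$

It is assumed that, for some $\kappa_{\rm usc},\delta_n>0$,

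$$
n_k\text{ exists and }\ \|n_k\|\le\kappa_{\rm usc}\theta_k\quad\text{whenever }\theta_k\le\delta_n. \tag{2.3}
$$

Iteration $k$ is *compatible* if $n_k$ exists and

$$
\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu]. \tag{2.4}
$$

In that case a *tangential step* $t_k$ is computed such that $s_k=n_k+t_k$ satisfies (2.2) and $\|s_k\|\le\Delta_k$. The trial point is $x_k^+=x_k+s_k$, and the predicted decrease is $\pi_k=m_k(x_k)-m_k(x_k^+)$. With the criticality measure

$$
\chi_k=-\min\big\{\langle g_k+H_kn_k,t\rangle : A_{\mathcal E}(x_k)t=0,\ c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)(n_k+t)\ge0,\ \|t\|\le1\big\}\ge0, \tag{2.5}
$$

the tangential step is assumed to satisfy

$$
m_k(x_k+n_k)-m_k(x_k^+)\ge\kappa_{\rm tmd}\,\chi_k\min\Big[\frac{\chi_k}{1+\|H_k\|},\Delta_k\Big]. \tag{2.6}
$$

### 2.2 Restoration

Let $\mathcal R$ be the set of incompatible iterations. For $k\in\mathcal R$, a restoration procedure works on the problem $\min_x\theta(x)$. As in the original paper, it is specified only by its two outcomes. It may fail, by converging to an infeasible first-order critical point of that problem. Otherwise it returns an acceptable point $x_k^+$ (see Section 2.3), together with a radius and a normal step that make iteration $k+1$ compatible. In particular, $\mathcal R$ contains no two consecutive indices.

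### 2.3 The filter and the acceptance of trial points

A filter $\mathcal F$ is a finite set of $(\theta,f)$-pairs. The region that it dominates is

$$
\mathcal D(\mathcal F)=\{(\theta,f):\theta>\theta'\text{ and }f>f'\text{ for some }(\theta',f')\in\mathcal F\}.
$$

We write $\theta^{\mathcal F}_{\min}$, $\theta^{\mathcal F}_{\max}$, $f^{\mathcal F}_{\min}$ and $f^{\mathcal F}_{\max}$ for the extreme coordinates in $\mathcal F$. For a point $x$ with pair $(\theta,f)$, the *contribution* $\alpha(x,\mathcal F)$ and the *update of $\mathcal F$ for $x$* are defined as follows.

If $(\theta,f)\notin\mathcal D(\mathcal F)$, the update adds $(\theta,f)$ to $\mathcal F$, and

$$
\alpha(x,\mathcal F)=
\begin{cases}
\kappa_F^2&\text{if }\mathcal F=\emptyset,\\
\kappa_F(\theta^{\mathcal F}_{\min}-\theta)&\text{if }f>f^{\mathcal F}_{\max},\\
\kappa_F(f^{\mathcal F}_{\min}-f)&\text{if }\theta>\theta^{\mathcal F}_{\max},\\
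\operatorname{area}\big(([\theta,\theta^{\mathcal F}_{\max}+\kappa_F]\times[f,f^{\mathcal F}_{\max}+\kappa_F])\setminus\mathcal D(\mathcal F)\big)&\text{otherwise.}
\end{cases}
$$

If $(\theta,f)\in\mathcal D(\mathcal F)$, let $\mathcal P$ be the set of $(\theta',f')\in\mathcal F$ with $\theta'<\theta$ and $f'<f$. The update replaces $\mathcal P$ by the two pairs $(\theta^{\mathcal P}_{\min},f)$ and $(\theta,f^{\mathcal P}_{\min})$, and

$$
\alpha(x,\mathcal F)=-\operatorname{area}\big(\mathcal D(\mathcal F)\cap([\theta^{\mathcal P}_{\min},\theta]\times[f^{\mathcal P}_{\min},f])\big).
$$

Let $\mathcal F_k$ be the filter at the start of iteration $k$, and let $\mathcal U$ be the set of iterations at which the filter is updated. Iteration $k$ is *successful* if it moves to $x_k^+$. We denote by $p(j)$ the last successful iteration before $j$, so that $x_j=x^+_{p(j)}$.

Write $\theta_k^+=\theta(x_k^+)$, and let $\alpha_k$ be the contribution of $x_k^+$ (see C1 below). The trial point is *acceptable* if

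$$
\alpha_k\ge\gamma_F(\theta_k^+)^2 \tag{2.7}
$$

or if, for a reference iteration $r(k)\le k$ in $\mathcal U$,

$$
\sum_{j\in\mathcal U,\ r(k)<j\le k}\big(\alpha_{p(j)}-\gamma_F\theta_j^2\big)+\alpha_k\ge\gamma_F(\theta_k^+)^2. \tag{2.8}
$$

The sum includes $j=k$ if accepting $x_k^+$ would put $k$ in $\mathcal U$. The choice of $r(k)$ is arbitrary.

### 2.4 The algorithm

**Algorithm 2.1.**

0. Choose $x_0$, $\Delta_0>0$, $H_0$ and constants $0<\gamma_0<\gamma_1\le1\le\gamma_2$, $\ 0<\eta_1\le\eta_2<1$, $\ \gamma_F,\kappa_\theta,\mu\in(0,1)$, $\ \kappa_\Delta,\kappa_{\rm tmd}\in(0,1]$, $\ \kappa_\mu,\kappa_F>0$ and $\psi>1/(1+\mu)$. Set $\mathcal F_0=\emptyset$ and $k=0$.
1. Stop if $\theta_k=\chi_k=0$.
2. If iteration $k$ is incompatible, update the filter for $x_k$ and call the restoration procedure. Stop if it fails; otherwise set $x_{k+1}=x_k^+$ and go to Step 7.
3. Compute $t_k$ and $x_k^+$.
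4. If $x_k^+$ is not acceptable, *reject* it: set $x_{k+1}=x_k$ and $n_{k+1}=n_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, and go to Step 7. If it is acceptable and
$$\pi_k<\kappa_\theta\theta_k^\psi, \tag{2.9}$$
update the filter for $x_k$ and go to Step 6.
5. If $\rho_k=(f_k-f(x_k^+))/\pi_k<\eta_1$, reject $x_k^+$ as in Step 4.
6. Set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}>0$. It must lie in $[\Delta_k,\gamma_2\Delta_k]$ if (2.9) fails and $\rho_k\ge\eta_2$.
7. Choose $H_{k+1}$, increase $k$ by one, and return to Step 1.

In an infinite run, $\mathcal U$ therefore consists of $\mathcal R$ and of the successful compatible iterations that satisfy (2.9). All its members are successful.

We use the following two conventions.

**C1.** $\alpha_k=\alpha(x_k^+,\mathcal F_k^+)$, where $\mathcal F_k^+$ is the filter that will be in force if $x_k^+$ is accepted. Thus $\mathcal F_k^+$ is $\mathcal F_k$ updated for $x_k$ if $k\in\mathcal R$ or (2.9) holds, and $\mathcal F_k^+=\mathcal F_k$ otherwise.

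**C2.** $\gamma_1<1$, and Step 6 always chooses $\Delta_{k+1}\ge\gamma_0\Delta_k$. Hence $\Delta_{k+1}\ge\gamma_0\Delta_k$ for every $k\notin\mathcal R$. No such bound is imposed after a restoration.

Gould and Toint print $\mathcal F_k$ in place of $\mathcal F_k^+$, but the proof of their Lemma 3.3 counts $\alpha_{p(j)}$ as area gained when the filter is updated for $x_j$. Convention C1 makes this correct. They use $\Delta_{k+1}\ge\gamma_0\Delta_k$ in proving their Lemmas 3.10 and 3.13. Their Lemma 3.14 needs $\gamma_1<1$, since a rejected iteration could otherwise be repeated for ever.

## 3 Convergence to a First-Order Critical Point

The assumptions are those of the original theorem.

**AS1.** $f$ and $c$ are twice continuously differentiable.

**AS2.** $1+\|H_k\|\le\kappa_{\rm umh}$ for all $k$ and some constant $\kappa_{\rm umh}$.

**AS3.** The iterates lie in a compact set $X$.

Up to the statement of Theorem 3.4, we consider an infinite run that obeys C1 and C2, and assume AS1–AS3, (2.3), and (2.6) for $k\notin\mathcal R$.

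Put $d_k=\min[1,\Delta_k]$. There is a constant $\kappa\ge1$ such that, for all $k\notin\mathcal R$,

$$
\theta_k\le\kappa d_k^{1+\mu}, \tag{3.1}
$$

$$
|m_k(x_k)-m_k(x_k+n_k)|\le\kappa\theta_k\quad\text{if }\theta_k\le\delta_n, \tag{3.2}
$$

$$
\theta_k^+\le\kappa\Delta_k^2\quad\text{and}\quad|f(x_k^+)-m_k(x_k^+)|\le\kappa\Delta_k^2\quad\text{if }\Delta_k\le1. \tag{3.3}
$$

Indeed, (2.2) gives $\theta_k\le\|A(x_k)\|\,\|n_k\|$, so (3.1) follows from (2.4) and the boundedness of $A$ and $\theta$ on $X$. The bound (3.2) follows from (2.3) and the boundedness of $g_k$ and $H_k$. Finally, (3.3) follows from (2.2), AS2 and Taylor's theorem, because the second derivatives are bounded within distance one of $X$.

We call a feasible point $x_*$ *first-order critical* if there are points $z_j\to x_*$ and multipliers $y_j$, with $[y_j]_{\mathcal I}\ge0$, such that

$$
\nabla f(z_j)-A(z_j)^Ty_j\to0,\qquad [y_j]_i\to0\ \text{ whenever }c_i(x_*)>0. \tag{3.4}
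$$

These are the asymptotic (or approximate) KKT conditions; see Andreani, Haeser and Martínez (2011). Any limit point $(\lambda_0,\lambda)$ of the unit vectors $(1,y_j)/\|(1,y_j)\|$ satisfies the Fritz John conditions

$$
\lambda_0\nabla f(x_*)=A(x_*)^T\lambda,\qquad \lambda_0\ge0,\qquad \lambda_{\mathcal I}\ge0,\qquad \langle\lambda_{\mathcal I},c_{\mathcal I}(x_*)\rangle=0.
$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) excludes $\lambda_0=0$, so $x_*$ is a KKT point if MFCQ holds there.

Our first lemma connects this notion with $\theta_k$ and $\chi_k$.

**Lemma 3.1.** *If $x_k\to x_*$, $\theta_k\to0$ and $\chi_k\to0$ along a subsequence of compatible iterations, then $x_*$ is first-order critical.*

**Proof.** We use the following case of Lagrangian duality (Rockafellar, 1970, Theorem 28.2). Suppose that a linear function is minimized over a closed ball subject to finitely many affine constraints, which some interior point of the ball satisfies. Then there are multipliers, nonnegative for the inequalities, for which the minimum of the Lagrangian over the ball equals the optimal value.

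Since $t=0$ is feasible in (2.5), we obtain $y_k$ with $[y_k]_{\mathcal I}\ge0$ and

$$
\chi_k=\|g_k+H_kn_k-A(x_k)^Ty_k\|+\sum_{i\in\mathcal I}[y_k]_i\big(c_i(x_k)+\langle\nabla c_i(x_k),n_k\rangle\big).
$$

Every term is nonnegative, so each tends to zero along the subsequence. As $n_k\to0$ by (2.3) and $H_k$ is bounded, (3.4) follows. Also $\theta(x_*)=0$ by continuity. $\square$

We need only two facts about the filter. Define the nonincreasing sequence

$$
\tau_k=\min\big(\{\kappa_F\}\cup\{\theta_j:j\in\mathcal U,\ j<k\}\big).
$$

Its terms are positive. For if $\theta_j=0$, then $n_j=0$ by (2.3), so $j\notin\mathcal R$; moreover $\pi_j\ge0$ by (2.6), so (2.9) fails and $j\notin\mathcal U$.

**Lemma 3.2.**

*(i) If $\theta(x)\le\tau_k/2$, then $\alpha(x,\mathcal F_k)\ge\theta(x)^2$.*

*(ii) $\sum_{j\in\mathcal U}\theta_j^2<\infty$.*

**Proof.** Observe first that each coordinate of a pair in $\mathcal F_k$ is the corresponding coordinate of some $(\theta_j,f_j)$ with $j\in\mathcal U$ and $j<k$.

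(i) No pair with first coordinate at most $\tau_k$ is dominated. The definition of $\alpha$ therefore gives

$$
\alpha(x,\mathcal F_k)\ge\kappa_F(\tau_k-\theta(x))\ge\theta(x)^2.
$$

The first inequality is immediate in the first two cases of that definition, and the third case cannot occur. In the fourth, the region measured contains $[\theta(x),\tau_k]\times[f^{\mathcal F_k}_{\max},f^{\mathcal F_k}_{\max}+\kappa_F]$.

(ii) Let $B=[0,\max_X\theta+\kappa_F]\times[\min_Xf,\max_Xf+\kappa_F]$ and $a_k=\operatorname{area}(B\cap\mathcal D(\mathcal F_k))$. Then $a_{j+1}=a_j$ for $j\notin\mathcal U$, while

$$
a_{j+1}-a_j\ge\alpha(x_j,\mathcal F_j)\quad\text{for }j\in\mathcal U. \tag{3.5}
$$

To see this, suppose first that $(\theta_j,f_j)$ is undominated. In the first three cases of its definition, $\alpha(x_j,\mathcal F_j)$ is the area of a newly dominated rectangle in $B$, with lower left corner $(\theta_j,f_j)$ and one side of length $\kappa_F$. In the fourth, the region measured lies in $B$ and is newly dominated, apart from its boundary. If instead $(\theta_j,f_j)$ is dominated, the two inserted pairs dominate all that $\mathcal P$ did outside $[\theta^{\mathcal P}_{\min},\theta_j]\times[f^{\mathcal P}_{\min},f_j]$. The area lost is then at most $-\alpha(x_j,\mathcal F_j)$.

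Let $\mathcal U'$ be $\mathcal U$ without its first element, and set

$$
S_k=\sum_{j\in\mathcal U',\ j\le k}\big(\alpha_{p(j)}-\gamma_F\theta_j^2\big).
$$

Take $j\in\mathcal U'$ and $p=p(j)$. No update occurs strictly between $p$ and $j$, so $S_j=S_p+\alpha_p-\gamma_F(\theta_p^+)^2$. At iteration $p$, test (2.7) thus reads $S_j\ge S_p$, and test (2.8) reads $S_j\ge S_{r(p)}$. One of them was passed, so by induction $S_k\ge0$ for all $k$. Since $\alpha_{p(j)}=\alpha(x_j,\mathcal F_j)$ by C1, summing (3.5) gives

$$
\gamma_F\sum_{j\in\mathcal U',\ j\le k}\theta_j^2\ \le\sum_{j\in\mathcal U',\ j\le k}\alpha_{p(j)}\ \le\ \operatorname{area}(B) \tag{3.6}
$$

for every $k$. $\square$

We next describe the compatible iterations of a run that avoids criticality.

**Lemma 3.3.** *Suppose that $\max[\theta_k,\chi_k]\ge\epsilon$ for all $k\notin\mathcal R$, where $\epsilon\in(0,1]$. Then there are $\sigma,\delta,\nu>0$ such that, for every $k\notin\mathcal R$:*

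*(i) if $\theta_k\le\delta$, then $\pi_k\ge\sigma d_k$ and (2.9) fails;*

*(ii) if $\Delta_k^2\le\nu\tau_k$, then $\Delta_{k+1}\ge\Delta_k$ and $\nu\theta_{k+1}\le\Delta_k^2$.*

**Proof.** (i) Let $\sigma=\kappa_{\rm tmd}\epsilon^2/(2\kappa_{\rm umh})$. Since $1/(1+\mu)<\min[1,\psi]$, there is a positive $\delta<\min[\epsilon,\delta_n]$ such that

$$
\max[\kappa\theta,\kappa_\theta\theta^\psi]\le\sigma(\theta/\kappa)^{1/(1+\mu)}\quad\text{for }0\le\theta\le\delta.
$$

If $\theta_k\le\delta$, then $\chi_k\ge\epsilon$, and (3.1) gives $\max[\kappa\theta_k,\kappa_\theta\theta_k^\psi]\le\sigma d_k$. By (2.6) and (3.2),

$$
\pi_k\ge2\sigma d_k-\kappa\theta_k\ge\sigma d_k\ge\kappa_\theta\theta_k^\psi.
$$

(ii) Choose $\nu\in(0,1/(2\kappa)]$ with $\kappa\sqrt{\nu\kappa_F}\le\min[\delta,(1-\eta_2)\sigma]$, and suppose that $\Delta_k^2\le\nu\tau_k$. As $\tau_k\le\kappa_F$, we have $\Delta_k\le1$, and (3.1) gives $\theta_k\le\kappa\Delta_k\le\delta$. By (i), condition (2.9) fails and $\pi_k\ge\sigma\Delta_k$. Now (3.3) yields

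$$
|1-\rho_k|\le\frac{\kappa\Delta_k}{\sigma}\le1-\eta_2,\qquad \theta_k^+\le\frac{\Delta_k^2}{2\nu}\le\frac{\tau_k}{2}.
$$

Since $\mathcal F_k^+=\mathcal F_k$, Lemma 3.2(i) shows that $x_k^+$ passes (2.7). As $\rho_k\ge\eta_2$, Step 6 is reached and gives $\Delta_{k+1}\ge\Delta_k$ and $\theta_{k+1}=\theta_k^+$. $\square$

The convergence theorem now follows.

**Theorem 3.4.** *Let Algorithm 2.1, with conventions C1 and C2, be applied to (1.1), and suppose that it does not stop in Step 1. Assume AS1–AS3, (2.3), and (2.6) for $k\notin\mathcal R$. Then either the restoration procedure fails, by converging to an infeasible first-order critical point of $\min_x\theta(x)$, or there is a subsequence along which*

$$
x_k\to x_*,\qquad\theta_k\to0,\qquad\chi_k\to0,
$$

*and $x_*$ is first-order critical for (1.1) in the sense of (3.4). In particular, $x_*$ is a Fritz John point, and it is a KKT point if MFCQ holds there.*

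**Proof.** Suppose that restoration never fails, so that the run is infinite. By Step 1, $\max[\theta_k,\chi_k]>0$ for every $k\notin\mathcal R$. If these numbers have infimum zero, AS3 and Lemma 3.1 give the result. Otherwise Lemma 3.3 applies, and we derive a contradiction.

*Suppose that $\mathcal U$ is infinite.* By Lemma 3.2(ii), the positive numbers $\tau_k$ tend to zero. There are therefore infinitely many *records*, that is, indices $k\in\mathcal U$ with $\theta_k<\tau_k$, and $\theta_k\to0$ along them.

Let $k\ge1$ be a record with $\theta_k\le\delta$. Every iteration in $\mathcal U\setminus\mathcal R$ satisfies (2.9), so Lemma 3.3(i) forces $k\in\mathcal R$. Hence $k-1\notin\mathcal R$, and

$$
\Delta_{k-1}^2\ge\nu\theta_k.
$$

This is Lemma 3.3(ii) if $\Delta_{k-1}^2\le\nu\tau_{k-1}$, and otherwise follows from $\tau_{k-1}\ge\tau_k>\theta_k$. By C2, $\Delta_k\ge\gamma_0\sqrt{\nu\theta_k}$.

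The right-hand side of (2.4) is thus at least a fixed positive multiple of $\theta_k^{(1+\mu)/2}$. By (2.3), $n_k$ exists and the left-hand side is at most $\kappa_{\rm usc}\theta_k$. Since $(1+\mu)/2<1$, every sufficiently late record is compatible, which contradicts $k\in\mathcal R$.

*Suppose that $\mathcal U$ is finite.* For all large $k$ we have $k\notin\mathcal U$, hence $k\notin\mathcal R$, and $\tau_k$ equals a constant $\tau>0$. Lemma 3.3(ii) and C2 then give

$$
\Delta_{k+1}\ge\min[\Delta_k,\gamma_0\sqrt{\nu\tau}].
$$

So $d_k\ge d$ for some $d>0$ and all $k$. Each rejection multiplies the radius by at most $\gamma_1<1$, so infinitely many iterations are successful.

At each successful iteration with $k$ large, (2.9) fails and $\rho_k\ge\eta_1$. Using the failure of (2.9) when $\theta_k>\delta$, and Lemma 3.3(i) otherwise, we find

$$
f_k-f_{k+1}\ge\eta_1\pi_k\ge\eta_1\min[\kappa_\theta\delta^\psi,\sigma d]>0.
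$$

Rejections leave $f_k$ unchanged. Thus $f_k\to-\infty$, contrary to AS1 and AS3. $\square$

Convention C1 was needed only for the second inequality in (3.6), because the two definitions of $\alpha_k$ agree in Lemma 3.3(ii). With the printed definition $\alpha_k=\alpha(x_k^+,\mathcal F_k)$, the same proof therefore covers every run in which the partial sums of the $\alpha_{p(j)}$ are bounded above. The original proof takes this bound for granted.

## 4 Conclusion and Perspectives

We have proved Gould and Toint's theorem under its original assumptions, with conventions C1 and C2 and the meaning of criticality made explicit. The filter enters only through Lemma 3.2. The proof thus applies to any acceptance rule that admits all trial points with $\theta_k^+\le\tau_k/2$ when (2.9) fails, and that forces $\inf_{k\in\mathcal U}\theta_k=0$ when $\mathcal U$ is infinite. It never requires the current iterate to be undominated, which may help in the design of other non-monotone rules. Like the original, it gives one critical limit point and does not address the rate of convergence.

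## Appendix: Three Examples

Each example satisfies AS1–AS3, (2.3) and (2.6), and restoration never fails.

**A.1 The theorem fails without C1.** Use $\alpha_k=\alpha(x_k^+,\mathcal F_k)$. Take one variable and one equality constraint, with polynomials $f$ and $c$ that interpolate the following data.

| $x$ | $c$ | $c'$ | $f$ | $f'$ |
|---|---|---|---|---|
| 0 | 1 | −1 | 1 | 0 |
| 1 | 2 | −2 | 2 | 0 |
| 2 | 3 | 3/2 | 0 | 0 |

Let $x_0=0$, $H_k=0$, $\Delta_k=2$, $\kappa_\Delta=\kappa_\mu=\kappa_F=1$, $\gamma_F=10^{-4}$ and $r(k)=\max[0,k-4]$. The linearized constraint forces the steps $0\to1\to2\to0$. They are compatible, with $|n_k|\le\theta_k$ and $t_k=\chi_k=\pi_k=0$, so (2.9) always holds. Accepting them gives

$$
\mathcal F_1=\{(1,1)\},\qquad\mathcal F_2=\{(1,2),(2,1)\},\qquad\mathcal F_3=\mathcal F_2\cup\{(3,0)\},
$$

$$
\mathcal F_4=\mathcal F_3\cup\{(1,1)\},\qquad\mathcal F_5=\mathcal F_6=\mathcal F_3,
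$$

after which the filters repeat with period three. The contributions $\alpha_0,\alpha_1,\dots$ are $1,1,1,0,0,1,0,0,1,\dots$.

In (2.8), the contributions sum to at least $1$ and the terms involving $\gamma_F$ total at most $45\gamma_F$. Every step is therefore accepted, and the iterates cycle among three infeasible points. The square $[1,2]^2$ is credited each time it is gained, but never debited when it is lost.

**A.2 The theorem fails without the radius bound in C2.** Minimize $-u$ subject to $v-u^2(1-u)=0$. The two gradients are everywhere linearly independent, so there is no first-order critical point. Normal steps of least norm satisfy $\|n_k\|\le\theta_k$. Take $H_k=-2I$, $\kappa_F=1$, $\eta_1=0.01$ and $\eta_2=0.9$.

Let iteration $2j$ start at the origin with radius $b_j=1-4^{-j-1}$ and take the step $(b_j,0)$. Then $\chi_{2j}=1$, $\pi_{2j}=b_j+b_j^2$ and $\rho_{2j}=1/(1+b_j)\in[\eta_1,\eta_2)$. The violations $\theta_{2j}^+=b_j^24^{-j-1}$ start below $1/2$, and each is less than half the preceding one. Lemma 3.2(i), whose proof does not use C2, shows that the step is acceptable.

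Without C2, Step 6 may now choose a radius so small that (2.4) fails. Restoration may then return to the origin, which is feasible and acceptable, with radius $b_{j+1}$. This continues for ever.

**A.3 Lagrange multipliers need not exist.** Minimize $x$ subject to $x^3\ge0$, with $x_0=1$, $H_k=0$ and $\Delta_k=1$. The exact SQP steps are $n_k=0$ and $t_k=-x_k/3$, with $\chi_k=x_k/3$ and $\rho_k=1$. The filter remains empty and every step is accepted, in accordance with C1 and C2. The iterates $x_k=(2/3)^k$ converge to the solution $0$, which satisfies (3.4) but is not a KKT point.
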